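# Regularity of the Conditional Föllmer Flow Map at the Terminal Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional Föllmer flow carries Gaussian noise to a conditional distribution along an ordinary differential equation (ODE), and a one-step generator is trained by fitting its flow map. For general bounded targets, the available regularity bounds for this map diverge exponentially as the time approaches 1. We develop a regularity theory at time 1 that requires neither log-concavity, nor a smooth density, nor a convex support. For a Lipschitz domain, the map is continuous for all targets with that support and a polynomial lower mass bound if and only if the distance function to the domain has no critical point. For $k$-dimensional data on a set of positive reach, the map is jointly $1/k$-Hölder in the noise and the condition wherever it is continuous, and this exponent is optimal. For densities on a cube with small oscillation, the map is a Sobolev map. In contrast, when the ratio of the density bounds exceeds $e^{2\pi}$, it generically has infinite variation on every ball.

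*Keywords:* distance function, Kim–Milman map, ODE flow, one-step generation, regularity of transport maps.

## 1 Introduction

An ODE-based generative model defines a deterministic map from noise to data. Chang et al. (2024) construct such a map $F_t(z,y)$, $t<1$, for conditional sampling, with $z$ a Gaussian seed and $y$ the condition. They propose to fit it by a neural network, so that a sample costs one network evaluation, and they leave the approximation of the whole family $(F_t)$ for future work. Ding et al. (2024) pursue this direction.

Whether such a fit is possible depends on the regularity of $F_t$. For targets in $[0,1]^d$, Chang et al. (2024) bound the Lipschitz constant of $F_T$ by $\exp\{d(1-T)^{-2}\}$, while their experiments use $T\ge0.999$. We therefore ask what regularity survives as $T\to1$.

For fixed $y$, the limit $F_1$ is the heat flow map of Kim and Milman (2012). It exists for every target with a finite second moment (Chewi et al., 2026). It is Lipschitz for strongly log-concave or compactly supported log-concave targets, and for several classes of perturbations and mixtures (Neeman, 2022; Mikulincer and Shenfeld, 2023; Dai et al., 2023; Fathi et al., 2024). Stéphanovitch (2024, 2025) treats Hölder perturbations and higher smoothness. All these targets have convex support. For more general supports, Wan et al. (2025) relate the denoiser to the nearest-point projection and prove convergence of almost every trajectory, which does not address continuity of the limit.

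Much more is known about the optimal transport (Brenier) map. For densities bounded above and below and a convex target, it is locally Hölder (Caffarelli, 1992) and belongs to $W^{1,1}_{\rm loc}$ (De Philippis and Figalli, 2013). It belongs to $W^{1,q}_{\rm loc}$ when the densities oscillate little (Caffarelli, 1990). Without convexity it has partial regularity (Figalli and Kim, 2010). In this paper we answer the corresponding questions for the Föllmer flow map, and the answers are different.

Firstly, convexity is replaced by a weaker condition: the distance function to the support should have no critical point. Under this condition the map is continuous, and for Lipschitz domains the condition is also necessary for continuity for all targets. In general, the discontinuities are exactly the seeds whose trajectories are trapped at a critical level. We compute the exact exponential rate at which the Jacobian determinant blows up there.

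Secondly, for $k$-dimensional data on a set of positive reach, the map is $1/k$-Hölder in $(z,y)$ away from the trapped seeds, uniformly in time. The exponent is optimal. It depends neither on the ambient dimension nor on the density bounds, whereas the exponent of the Brenier map degenerates with those bounds (Wang, 1995).

Thirdly, the analogue of Caffarelli's Sobolev estimate holds, but the analogue of the De Philippis–Figalli theorem is false, already on the square. The Föllmer map of a density bounded above and below can have infinite variation on every ball. This never happens for a Brenier map.

The proofs use several classical ideas. Critical points of distance functions go back to Grove and Shiohama (1977), and their flow and stability were studied by Lieutier (2004) and Chazal et al. (2009). The convexity in Lemma 1 is the Euclidean case of the matrix Harnack inequality of Hamilton (1993). Iterated laminates are an established way to disprove $L^1$ estimates (Conti et al., 2005).

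Section 2 gives the setting, Section 3 states the theorems, and Section 4 applies them to one-step generation. Section 5 lists what remains open. The proofs of the theorems are in the supplementary material.

## 2 Preliminaries

### 2.1 Notation

We write $\gamma=\mathcal N(0,I_d)$, $B(x,\rho)$ for a Euclidean ball, $\|\cdot\|$ for the operator norm, and $|E|$ for Lebesgue measure. For a compact set $K\subset\mathbb R^d$, let $d_K(x)$ be the distance from $x$ to $K$, and let $\Pi(x)$ be the set of points of $K$ nearest to $x$. The open sets $\{d_K<\rho\}$, $\rho>0$, are the *offsets* of $K$. The set $K$ has *positive reach* if $\Pi(x)$ is a single point for all $x$ in some offset. The positive constants $c$ and $C$ may change from line to line.

### 2.2 Conditional Föllmer Flow

Let $\mu_y$ be the law of $X\in\mathbb R^d$ given $Y=y\in\mathcal Y=[0,1]^{d_y}$. Let $W\sim\gamma$ be independent of $(X,Y)$.

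**Definition 1** (Chang et al., 2024). The conditional Föllmer flow map is the solution of $\partial_tF_t=v(F_t,y,t)$, $0\le t<1$, with $F_0(z,y)=z$, where
$$
v(x,y,t)=\frac{\mathbb E\big(X\mid tX+\sqrt{1-t^2}\,W=x,\ Y=y\big)-tx}{1-t^2}.
$$

**Assumption 1** (Target). The laws $\mu_y$ have a common compact support $K$. They have positive densities $p(a\mid y)$ with respect to $\mu_0$ that are $C^1$ in $y$, with $|\nabla_y\log p|\le U$. For some $c_0,k>0$,
$$
\mu_0(B(a,\rho))\ge c_0\rho^k\qquad(a\in K,\ 0<\rho\le1).
$$

The condition in $y$ is the one used in Section E of Chang et al. (2024). A single target is the case where $\mu_y$ does not depend on $y$. Singular measures and atoms are allowed.

**Definition 2.** A point $x\notin K$ is *critical* if $x\in\operatorname{conv}\Pi(x)$.

Typical critical points are the center of a hole and the middle of a bottleneck in the complement of $K$.

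**Assumption 2** (No cusps). There are $\chi\in(0,1]$ and $r_0>0$ such that $\operatorname{dist}(x,\operatorname{conv}\Pi(x))\ge\chi\,d_K(x)$ whenever $d_K(x)\le r_0$.

This is positivity of the $\chi$-reach of Chazal et al. (2009). It holds for finite sets, sets of positive reach and closures of bounded Lipschitz domains. The next assumption is stronger and is needed only for the finer results.

**Assumption 3** ($k$-dimensional data). The set $K$ has positive reach, $k\ge1$, and $\mu_0(B(x,\rho))\le C_0\rho^k$ for all $x$ and $\rho$.

This covers densities bounded above and below on a convex body, on a $C^{1,1}$ domain, or on a compact smooth $k$-dimensional submanifold with or without boundary.

## 3 Theoretical Analysis

### 3.1 Continuity

**Theorem 1.** *Let Assumptions 1 and 2 hold. For every $(z,y)$ the limit*
$$
r(z,y)=\lim_{t\to1}d_K(F_t(z,y))
$$
*exists, and it is either zero or the value of $d_K$ at a critical point. Call $(z,y)$ trapped if $r(z,y)>0$. Let $S$ be the set of trapped pairs, with sections $S_y\subset\mathbb R^d$.*

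*(i) The set $S$ is closed and $\gamma(S_y)=0$. Off $S$, the maps $F_t$ converge locally uniformly to a continuous map $F_1$, and $F_1(\cdot,y)$ sends $\gamma$ to $\mu_y$.*

*(ii) If $(z,y)\in S$, the essential oscillation of $F_1(\cdot,y)$ on every neighborhood of $z$ is at least $\sqrt2\,r(z,y)$.*

*(iii) For every $(z,y)$, with $r=r(z,y)$,*
$$
\lim_{t\to1}(1-t)\log\det\nabla_zF_t(z,y)=\frac{r^2}{4}.
$$
*All limit points of $(1-t)\log\|\nabla_zF_t(z,y)\|$ lie in $[r^2/(4d),\,r^2/4]$.*

Thus $F_1(\cdot,y)$ has a continuous version exactly when $S_y$ is empty. The next theorem decides this from the shape of the support.

**Theorem 2.** *Let $K$ satisfy Assumption 2, and consider targets with support $K$ that satisfy Assumption 1.*

*(i) If $K$ has no critical point, then $F_1$ is continuous on $\mathbb R^d\times\mathcal Y$ for every target.*

*(ii) Suppose that $|K\cap B(a,\rho)|\ge c\rho^d$ for $a\in K$ and $\rho\le1$. If $K$ has a critical point, then $F_1$ is discontinuous for some target.*

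*(iii) If some offset of $K$ is not contractible, then $F_1(\cdot,y)$ is discontinuous for every target and every $y$.*

*(iv) If $K$ is not convex, then $F_1(\cdot,y)$ is never uniformly continuous.*

*In particular, if $K$ is the closure of a bounded Lipschitz domain, $F_1$ is continuous for all targets if and only if $K$ has no critical point.*

**Remark 1.** A Brenier map from $\gamma$ is discontinuous whenever $K$ is not convex, because the range of the gradient of a $C^1$ convex function on $\mathbb R^d$ has convex closure. By (i), the Föllmer map can be continuous in this situation. By (iv), no global Lipschitz theorem for the Föllmer map can extend beyond convex supports.

### 3.2 Hölder Regularity

**Theorem 3.** *Let Assumptions 1 and 3 hold.*

*(i) For every compact set $D\subset(\mathbb R^d\times\mathcal Y)\setminus S$ there is a constant $C$ such that*
$$
|F_t(z,y)-F_{t'}(z',y')|\le C\big(|z-z'|^{1/k}+|y-y'|^{1/k}+|t-t'|^{1/2}\big)
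$$
*for all $(z,y),(z',y')\in D$ and all $t,t'\in[0,1]$.*

*(ii) If $k=d$, then $F_1(\cdot,y)$ is a homeomorphism from $\mathbb R^d\setminus S_y$ onto the interior of $K$. It is a $C^\infty$ diffeomorphism if the Lebesgue density of $\mu_y$ is $C^\infty$ in the interior of $K$.*

*(iii) The exponent $1/k$ is optimal. For all integers $1\le k\le d$ and all $\alpha>1/k$, there is a density bounded above and below on a $k$-dimensional ball for which $F_1$ is not $\alpha$-Hölder at $z=0$.*

### 3.3 Sobolev Regularity

We now consider a single target on $K=[0,1]^d$. For $0<p_-<1<p_+$, let $\mathcal P(p_-,p_+)$ be the set of probability densities on $K$ with values in $[p_-,p_+]$. It is a complete metric space under the $L^1$ distance. By Theorems 2 and 3, each of these densities gives a locally $1/d$-Hölder homeomorphism $F_1:\mathbb R^d\to(0,1)^d$.

**Theorem 4.**

*(i) There is $c_d>0$ such that, for every $p\in\mathcal P(p_-,p_+)$,*
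$$
F_1\in W^{1,q}_{\rm loc}(\mathbb R^d)\qquad\text{whenever}\quad 1\le q\le\frac{c_d}{p_+/p_--1}.
$$
*If $p$ is continuous, then $F_1\in W^{1,q}_{\rm loc}(\mathbb R^d)$ for all $q<\infty$.*

*(ii) Let $d\ge2$ and $p_+/p_->e^{2\pi}$. For all $p$ in a dense $G_\delta$ subset of $\mathcal P(p_-,p_+)$, the map $F_1$ has infinite total variation on every ball. In particular, it belongs to $W^{1,1}$ on no ball.*

**Remark 2.** Each fine oscillation of the density multiplies the Jacobian of $F_1$ by a stretch in one direction. These stretches have mean one, but they do not commute, so they rotate tangent vectors and increase their mean length. The constant $e^{2\pi}$ is the point at which, in our construction, this gain exceeds the loss caused by the density bounds.

## 4 One-Step Generation

**Proposition 1.**

*(i) Let Assumptions 1 and 3 hold, and suppose that $K$ has no critical point. For $R>0$ and $\varepsilon\in(0,1)$, there is a ReLU network of depth $\mathcal O(d+d_y)$, with at most $C\varepsilon^{-k(d+d_y)-2}$ nonzero parameters, that is within $\varepsilon$ of $F_t(z,y)$ on all of $[-R,R]^d\times\mathcal Y\times[0,1]$. The constant $C$ depends on $R$ and the target.*

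*(ii) Let Assumptions 1 and 2 hold, and let $(z,y)$ be trapped. On every neighborhood of $z$, every continuous generator is at $L^\infty$ distance at least $r(z,y)/\sqrt2$ from $F_1(\cdot,y)$.*

*Proof.* Chang et al. (2024, proof of Proposition P2) realize a piecewise linear interpolant on a grid with $n$ nodes in dimension $s$ by a ReLU network of depth $\mathcal O(s)$ with $\mathcal O(sn)$ parameters. Its value is a convex combination of the values at adjacent nodes. Take mesh $c\varepsilon^k$ in $(z,y)$ and $c\varepsilon^2$ in $t$, and apply Theorem 3(i). Part (ii) follows from Theorem 1(ii). $\square$

No stopping time appears in (i). The following example shows that the topology of the support does not decide between the two cases.

**Example.** Take an arc of the unit circle of angle $\theta<2\pi$, and let $K\subset\mathbb R^2$ be a thin closed neighborhood of it. Then $K$ is a nonconvex topological disk of positive reach. Its critical points are those of the arc.

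Let $\theta<\pi$. A point with several nearest points on the arc is either the center, or lies on the symmetry axis beyond the center, on the side away from the arc. No such point belongs to the convex hull of the arc. Hence the uniform law on $K$ has a Föllmer map that is a smooth diffeomorphism onto the interior of $K$, while its Brenier map is discontinuous.

Let $\theta>\pi$. An offset of the arc with radius slightly below 1 contains the arc and its chord, and misses the center, which they surround. Hence the Föllmer map is discontinuous for every target on $K$ that satisfies Assumption 1.

## 5 Discussion

Under Assumptions 1 and 2, the derivative of the flow map at a given seed grows like $\exp\{c/(1-t)\}$ exactly when the seed is trapped. Three questions remain. First, when critical points exist but all offsets are contractible, Theorem 2 does not decide continuity for a given target. Second, Theorem 4 places the critical density ratio for $W^{1,1}$ regularity in $(1,e^{2\pi}]$, and we do not claim that $e^{2\pi}$ is sharp. Third, our constants are local in the seed, and we have not tracked their growth in $|z|$ or in $d$.

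---

# SUPPLEMENTARY MATERIAL

## A Basic Properties of the Flow

We write $\mu=\mu_y$. Constants are uniform in $y$, since $p(a\mid y)$ is bounded above and below. Put
$$
\sigma=\frac{\sqrt{1-t^2}}{t},\qquad u=-\log\sigma,\qquad x_\sigma=\frac{F_t}{t},\qquad \xi=\frac{x_\sigma}{\sigma}.
$$
A dot denotes $d/du$ along a trajectory. Define
$$
Q(x,\sigma)=\int e^{-|x-a|^2/(2\sigma^2)}\mu(da),\qquad \varphi=-\sigma^2\log Q,\qquad \psi=\tfrac12|x|^2-\varphi .
$$
Let $\pi(da)=Q^{-1}e^{-|x-a|^2/(2\sigma^2)}\mu(da)$ be the posterior, $m$ its mean, and $A=\sigma^{-2}\operatorname{Cov}_\pi(a)$. Definition 1 becomes $d\xi/d(1/\sigma)=m$, with $\xi=z$ at $1/\sigma=0$. Equivalently,
$$
\dot x=m-x,\qquad \dot\xi=m/\sigma. \tag{S.1}
$$
As a function of $(\xi,1/\sigma)$, the field $m$ is smooth and bounded, and it is Lipschitz in $\xi$ for bounded $1/\sigma$. Thus $z\mapsto x_\sigma$ is a diffeomorphism of $\mathbb R^d$. Also $x_\sigma-\sigma z\in\operatorname{conv}K$, so trajectories stay bounded as $\sigma\to0$.

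**Lemma 1.** *Let Assumption 1 hold.*

*(a) The function $\psi$ is convex in $x$, with $\nabla\psi=m$ and $\nabla m=A$. Moreover, $|m-x|^2\le\mathbb E_\pi|x-a|^2\le2\varphi$.*

*(b) At fixed $x$ we have $\partial_u\varphi\le0$. Along trajectories, $\dot\varphi\le-|\dot x|^2$.*

*(c) We have $\varphi\ge d_K^2/2$ everywhere. If $d_K(x)\le R$ and $\sigma\le1/2$, then*
$$
\varphi\le \tfrac12d_K^2+\eta,\qquad \eta=\eta(\sigma)=C_R\,\sigma^2\log(1/\sigma).
$$

*(d) In the same range, there are $x'$ and $m'\in\operatorname{conv}\Pi(x')$ with $|x'-x|\le\sqrt\eta$ and $|m'-m|\le\sqrt\eta$.*

*(e) Along trajectories, $\dot Q=-Q\operatorname{tr}A$. For two seeds, $|\xi-\xi'|\ge|z-z'|$. The matrix $J=\nabla_z\xi$ satisfies*
$$
\|J\|\le\det J=e^{-|z|^2/2}/Q(x_\sigma,\sigma). \tag{S.2}
$$
*Finally, $x_\sigma$ sends $\gamma$ to $\mu*\mathcal N(0,\sigma^2I_d)$.*

*Proof.* Part (a) follows by differentiation and from the identity $\varphi=\frac12\mathbb E_\pi|x-a|^2+\sigma^2\mathrm{KL}(\pi\,\|\,\mu)$.

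For (b), $e^{-\varphi}$ is the $L^{1/\sigma^2}(\mu)$ mean of $e^{-|x-\cdot|^2/2}$, which increases with its exponent. Also $\dot x=-\nabla\varphi$.

The lower bound in (c) is immediate. For the upper bound, restrict the integral defining $Q$ to $B(b,\sigma^2)$ with $b\in\Pi(x)$.

For (d), consider the convex function
$$
\psi_0(x)=\tfrac12\{|x|^2-d_K^2(x)\}=\max_{a\in K}\big(x\cdot a-\tfrac12|a|^2\big),
$$
whose subdifferential is $\operatorname{conv}\Pi(x)$. By (a) and (c), for every $w$,
$$
\psi_0(w)\ge\psi(w)\ge\psi(x)+m\cdot(w-x)\ge\psi_0(x)+m\cdot(w-x)-\eta .
$$
The theorem of Brøndsted and Rockafellar (1965) says that such an $\eta$-subgradient is within $\sqrt\eta$ of a true subgradient at a point within $\sqrt\eta$ of $x$.

For (e), we compute
$$
\frac{d}{du}\log Q=\frac{|m-x|^2-\mathbb E_\pi|x-a|^2}{\sigma^2}=-\operatorname{tr}A,
$$
and $Q\to e^{-|z|^2/2}$ as $\sigma\to\infty$. Since $m$ is monotone, $|\xi-\xi'|$ is nondecreasing, so all singular values of $J$ are at least 1. Liouville's formula for $\dot J=AJ$ gives (S.2). By change of variables, $\xi$ has density $(2\pi)^{-d/2}Q(\sigma\xi,\sigma)$, which proves the last claim. $\square$

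## B Proof of Theorem 1

We first show that a trajectory that comes close to $K$ at a small noise level has little distance left to travel.

**Lemma 2.** *Let Assumptions 1 and 2 hold. There are $r_1,C>0$ with the following property. If $\sigma\le r_1$ and $\varphi(x_\sigma,\sigma)\le r_1^2$, then the trajectory converges to a point of $K$, and its remaining length is at most $C\{\varphi(x_\sigma,\sigma)^{1/2}+\eta(\sigma)^{1/2}\}$.*

*Proof.* The bound $\varphi\le r_1^2$ persists by Lemma 1(b). For small $r_1$, the point $x'$ of Lemma 1(d) therefore satisfies $d_K(x')\le r_0$. Assumption 2 and Lemma 1(c) give
$$
|\dot x|\ge\chi\, d_K(x')-2\sqrt\eta\ge\chi\sqrt{2\varphi}-5\sqrt\eta. \tag{S.3}
$$
If $\chi\sqrt\varphi\ge13\sqrt\eta$, then $|\dot x|\ge\chi\sqrt\varphi$, so $|\dot x|\le-\dot\varphi/(\chi\sqrt\varphi)$. Otherwise $|\dot x|\le\sqrt{2\varphi}\le19\sqrt\eta/\chi$. In both cases,
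$$
|\dot x|\le-\frac2\chi\frac{d}{du}\sqrt\varphi+\frac{19}\chi\sqrt\eta .
$$
Integration in $u$ gives the length bound. In particular $\liminf|\dot x|=0$, so (S.3) forces $\varphi\to0$, and the limit lies in $K$. $\square$

The next lemma produces the jumps. It shows that a push of size $\delta\sigma$ towards an almost nearest point sends the trajectory to that point.

**Lemma 3.** *Let Assumptions 1 and 2 hold. Let $\sigma_n\to0$, $x_n\to x_*\notin K$, and let $a_n\in K$ converge to $a$, with*
$$
|a_n-x_n|\le d_K(x_n)+\sigma_n^{3/2}.
$$
*Fix $\delta>0$. Consider the trajectory that passes at level $\sigma_n$ through*
$$
x_n+\delta\sigma_n\frac{a_n-x_n}{|a_n-x_n|}.
$$
*For large $n$ it converges to a point of $K$, and this point tends to $a$ as $n\to\infty$.*

*Proof.* Translate so that $x_n=0$, and put $r_n=d_K(0)$. Write the trajectory as $x=\rho\omega$ with $|\omega|=1$, and decompose $m=m_\parallel\omega+m_\perp$. By (S.1), $\dot\rho=m_\parallel-\rho$ and $\rho\dot\omega=m_\perp$. Define
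$$
q=\frac{\psi(x,\sigma)+r_n^2/2}{\rho}.
$$
We record three bounds.

- Since $\psi(0,\sigma)\le-r_n^2/2$, convexity gives $m_\parallel\ge q$.
- If $\rho\le r_n$, then $\varphi\ge(r_n-\rho)^2/2$, so $q\le r_n$.
- Initially $\rho=\delta\sigma_n$ and $d_K\le r_n-\rho+\sigma_n^{3/2}$. By Lemma 1(c), the initial value $q_0$ is at least $r_n-\mathcal O(\sigma_n^{1/2})$.

Since $\partial_u\psi\ge0$,
$$
\rho\dot q\ge m\cdot(m-x)-q\dot\rho=|m_\perp|^2+(m_\parallel-q)(m_\parallel-\rho).
$$
Fix a small $\epsilon>0$. As long as $\rho\le r_n-\epsilon$ and $q\ge r_n-\epsilon/2$, we have $\dot\rho\ge\epsilon/2$ and $\dot q\ge|m_\perp|^2/\rho$. For large $n$ the condition on $q$ holds initially, and so it persists until $\rho$ reaches $r_n-\epsilon$. Up to that time, the Cauchy–Schwarz inequality gives
$$
\Big(\int|\dot\omega|\,du\Big)^2\le\int\frac{|m_\perp|^2}{\rho}\,du\int\frac{du}{\rho}\le(r_n-q_0)\,\frac2\epsilon\log\frac{r_n}{\delta\sigma_n}\longrightarrow0 .
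$$
Hence the trajectory comes within $\epsilon+o(1)$ of $a$. By Lemma 2 it converges to a point of $K$ within $C\epsilon+o(1)$ of $a$. Let $\epsilon\to0$. $\square$

We now prove the theorem. Along a trajectory, $\varphi$ decreases to a limit $r^2/2$. By Lemma 1(c), $d_K(x_\sigma)\to r$, and $F_t-x_\sigma\to0$. Thus $r=r(z,y)$.

By Lemma 1(b), $\int_0^\infty|\dot x|^2du<\infty$. So there are levels $\sigma_n\to0$ at which
$$
x_n:=x_{\sigma_n}\to x_*,\qquad m(x_n,\sigma_n)-x_n\to0. \tag{S.4}
$$
Lemma 1(d) and the closedness of the graph of $\partial\psi_0$ give $x_*\in\operatorname{conv}\Pi(x_*)$. If $r>0$, then $x_*$ is a critical point with $d_K(x_*)=r$.

**Part (i).** By Lemma 2, the complement of $S$ is the union over $\sigma\le r_1$ of the open sets $\{(z,y):\varphi(x_\sigma,\sigma)<r_1^2\}$. On its compact subsets, $\varphi\downarrow0$ uniformly by Dini's theorem, and Lemma 2 gives uniform convergence of $x_\sigma$. Under $\gamma$, the variable $x_\sigma$ has law $\mu*\mathcal N(0,\sigma^2I_d)$. Hence $r=0$ almost surely and $F_1$ has law $\mu$.

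**Part (ii).** Let $\pi_n$ be the posterior at the points (S.4). By Lemma 1(a) and (c),
$$
\mathbb E_{\pi_n}\{|a-x_n|^2-d_K^2(x_n)\}\le2\eta(\sigma_n).
$$
Since $r>0$, Markov's inequality shows that the set
$$
G_n=\{a\in K:|a-x_n|\le d_K(x_n)+\sigma_n^{3/2}\}
$$
has $\pi_n(G_n)\to1$. By (S.4), the mean of $a-x_n$ under $\pi_n(\cdot\mid G_n)$ tends to zero. Averaging over two independent draws, we find $a_n,b_n\in G_n$ with $(a_n-x_n)\cdot(b_n-x_n)\le o(1)$. Along a subsequence they converge to points $a,b$ with $|a-b|\ge\sqrt2\,r$.

Apply Lemma 3 to both sequences. By Lemma 1(e), the seeds of the resulting trajectories lie within $\delta$ of $z$. They are outside $S_y$, where $F_1$ is continuous, and their images tend to $a$ and $b$. Since $\delta$ is arbitrary, (ii) follows.

**Part (iii).** We have $\nabla_zF_t=\sqrt{1-t^2}\,J$ and $\sigma^2/(1-t)\to2$. By (S.2), $\log\det J=\varphi/\sigma^2-|z|^2/2$. Both claims follow, using $(\det J)^{1/d}\le\|J\|\le\det J$. $\square$

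## C Proof of Theorem 2

**Part (i)** is immediate from Theorem 1.

**Part (ii).** Let $x_0=\sum_iw_ia_i$ be a critical point, written as a convex combination of points $a_i\in\Pi(x_0)$. Put $r=d_K(x_0)$ and
$$
\mu=\tfrac12\operatorname{Unif}(K)+\tfrac12\sum_iw_i\delta_{a_i}.
$$
Assumption 1 holds with $k=d$. At $x_0$ the contributions of the atoms to $m-x_0$ cancel, so
$$
|m(x_0,\sigma)-x_0|\le C\int_Ke^{-(|a-x_0|^2-r^2)/(2\sigma^2)}\,da\le C\sigma^2 .
$$
By (S.1) and the monotonicity of $m$, every trajectory satisfies
$$
\frac{d}{du}\frac{|x-x_0|}{\sigma}\ge-\frac{|m(x_0,\sigma)-x_0|}{\sigma}\ge-C\sigma .
$$
Hence the trajectory through $x_0$ at level $1/n$ satisfies $|x_\sigma-x_0|\le C\sigma^2$ for $1/n\le\sigma\le1$. Take a convergent subsequence of the positions at level 1. The limiting trajectory converges to $x_0$, so its seed is trapped.

**Part (iii).** Suppose that $S_y=\emptyset$, and let $O=\{d_K<\rho\}$. Let $g$ be a continuous map from a sphere into $O$, and extend it to a continuous map from the ball into $\mathbb R^d$. By Lemma 1(c), we have $\varphi(\cdot,\sigma_0)<\rho^2/2$ on the image of the sphere when $\sigma_0$ is small.

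Run the flow from level $\sigma_0$. The image of the sphere remains in $O$, because $\varphi$ decreases. On the image of the ball, $\varphi\downarrow0$ uniformly by Dini's theorem, so that image eventually lies in $O$ as well. Thus $g$ is null-homotopic in $O$. By Whitehead's theorem, the open set $O$ is contractible.

**Part (iv).** A closed subset of $\mathbb R^d$ with unique nearest points is convex (Motzkin, 1935). So some $x$ has two distinct nearest points $a,b\in K$. Apply Lemma 3 with $x_n=x$. By Lemma 1(e), for every $\delta>0$ we obtain pairs of seeds at distance at most $2\delta$ whose images tend to $a$ and $b$. $\square$

## D Proof of Theorem 3

For $\sigma\le1$ and $d_K(x)\le M\sigma$, the two mass bounds give
$$
c\,\sigma^k\le Q\le C\sigma^k,\qquad |m-x|^2\le\mathbb E_\pi|x-a|^2\le C\sigma^2, \tag{S.5}
$$
with constants depending on $M$. For the lower bound, integrate over a ball of radius $\sigma$ around a nearest point. For the upper bounds, sum over annuli of width $\sigma$ around $x$.

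### D.1 Proof of Theorem 3(i)

It suffices to treat a compact convex set $D$. Let $\tau>0$ be smaller than the reach of $K$. If $0<d_K(x)<\tau$, $b=\Pi(x)$ and $n=(x-b)/d_K(x)$, then Federer (1959, Theorem 4.8) gives
$$
n\cdot(a-b)\le\frac{|a-b|^2}{2\tau}\qquad(a\in K). \tag{S.6}
$$
By Theorem 1(i), there is $\sigma_0\le1/2$ such that $d_K(x_\sigma)\le\tau/2$ on $D$ for all $\sigma\le\sigma_0$. Before that level, $F_t$ is Lipschitz in $(z,y,t)$ on $D$.

For $\sigma\le\sigma_0$, inequality (S.6) gives $|x-a|^2\ge d_K^2(x)+|a-b|^2/2$. By Lemma 1(a) and (c), $\mathbb E_\pi|a-b|^2\le4\eta$. Whenever $d_K(x)>0$, it follows that
$$
\frac{d}{du}\frac{d_K(x)}{\sigma}=\frac{n\cdot(m-b)}{\sigma}\le\frac{2\eta}{\tau\sigma}.
$$
The right side is integrable in $u$. Hence $d_K(x_\sigma)\le M\sigma$ on $D$, and (S.5) applies. In particular,
$$
|x_\sigma-x_{\sigma'}|\le C|\sigma-\sigma'|\qquad(0\le\sigma,\sigma'\le\sigma_0), \tag{S.7}
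$$
where the position at level 0 is $F_1$. This proves the estimate in $t$.

Let $\zeta$ be the derivative of $\xi$ in a unit direction $(e_z,e_y)$. Differentiating (S.1) gives
$$
\dot\zeta=A\zeta+\sigma^{-1}\operatorname{Cov}_\pi\big(a,\ e_y\cdot\nabla_y\log p(a\mid y)\big).
$$
The last term is bounded by (S.5). Since $\|A\|\le\operatorname{tr}A$ and $\dot Q=-Q\operatorname{tr}A$,
$$
\frac{d}{du}\big(Q|\zeta|\big)\le CQ\le C\sigma^k .
$$
Thus $|\zeta|\le C\sigma^{-k}$, and $x_\sigma$ is $C\sigma^{1-k}$-Lipschitz on $D$.

Take two points of $D$ at distance $\delta\le\sigma_0^k$. For $\sigma\ge\delta^{1/k}$, their trajectories differ by at most $C\sigma^{1-k}\delta\le C\delta^{1/k}$. By (S.7), each moves by at most $C\delta^{1/k}$ afterwards. $\square$

### D.2 Proof of Theorem 3(ii)

When $k=d$, the measure $\mu$ has a bounded Lebesgue density. By (S.5), if $d_K(x)\le M\sigma$, then $\pi$ gives mass at most $C\theta$ to every slab of width $\theta\sigma$. Therefore
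$$
\mathbb E_\pi|n\cdot a-h|\ge c\sigma\quad(|n|=1,\ h\in\mathbb R),\qquad A\succeq cI_d. \tag{S.8}
$$

*The values are interior.* Suppose that a trajectory converges to $x_*\in\partial K$. Passing to the limit in (S.6), we find a unit vector $n$ with $n\cdot(a-x_*)\le|a-x_*|^2/(2\tau)$ on $K$. By (S.5) and (S.7), the positive part of $n\cdot(a-x_*)$ has posterior mean $\mathcal O(\sigma^2)$. With (S.8), this gives
$$
\frac{d}{du}\frac{n\cdot(x-x_*)}{\sigma}=\frac{n\cdot(m-x_*)}{\sigma}\le-\frac c2
$$
for small $\sigma$. This contradicts the boundedness of $|x-x_*|/\sigma$.

*Injectivity.* If two trajectories have the same limit in $K$, then $|\xi-\xi'|$ is bounded by (S.7). On the segment joining them we have $A\succeq cI_d$, so $\frac{d}{du}|\xi-\xi'|\ge c|\xi-\xi'|$. Hence they coincide.

*Surjectivity.* Let $x_*$ be an interior point of $K$. Inside $K$ we have $|\dot x|\le C\sigma$. So for some $\sigma_1>0$, the trajectory through $x_*$ at level $1/j$ satisfies $|x_\sigma-x_*|\le C\sigma$ for $1/j\le\sigma\le\sigma_1$. A subsequential limit of these trajectories converges to $x_*$.

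By invariance of domain, $F_1$ is a homeomorphism. For smoothness, use the heat time $s=\sigma^2/2$, and let $P(\cdot,s)$ be the density of $\mu*\mathcal N(0,2sI_d)$. Then
$$
\partial_sP=\Delta P,\qquad \frac{dx}{ds}=-\nabla\log P. \tag{S.9}
$$
If the density of $\mu$ is smooth in the interior of $K$, then $P$ is smooth and positive up to $s=0$ at interior points. The flow of (S.9) is then a local diffeomorphism up to $s=0$. $\square$

### D.3 Proof of Theorem 3(iii)

Let $K$ be the unit ball of $\mathbb R^k\times\{0\}$. Give it a density proportional to $g(a/|a|)$, where $g$ is positive, continuous and even in each coordinate. By concentrating $g$ near $\pm e_1$, we can arrange that
$$
k\,\frac{\int_{S^{k-1}}\omega_1^2\,g}{\int_{S^{k-1}}g}>\kappa>\frac1\alpha
$$
for some $\kappa$. By symmetry, $F_1(0)=0$ and the axis $\mathbb Re_1$ is invariant. Write $x=\sigma\xi e_1$ on this axis.

As $(\xi,\sigma)\to(0,0)$, the entry $A_{11}$ tends to the left side of the last display. So $A_{11}\ge\kappa$ for $|\xi|\le\xi_0$ and $\sigma\le\sigma_0$. Since $m$ is monotone,
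$$
\dot\xi\ge\kappa\min(\xi,\xi_0)\qquad(\xi\ge0,\ \sigma\le\sigma_0).
$$
A trajectory in the convex set $K$ stays there. By (S.5), it moves by at most $C_1\sigma$ after level $\sigma$. Decrease $\sigma_0$ so that $(C_1+1)\sigma_0\le1$.

For small $\delta$, the seed $\delta e_1$ has $\delta\le\xi\le\min(\xi_0,1)$ at level $\sigma_0$. It therefore reaches $\xi=C_1+1$ at a level $\sigma\ge c\delta^{1/\kappa}$. Hence $|F_1(\delta e_1)|\ge c\delta^{1/\kappa}$, and $1/\kappa<\alpha$. $\square$

## E Proof of Theorem 4(i)

Fix a seed $z_0$, and let $x_0=F_1(z_0)\in(0,1)^d$. Suppose that $|p/\bar p-1|\le\epsilon$ near $x_0$ for a constant $\bar p$, where $\epsilon>0$ is small in terms of $d$. We show that $F_1\in W^{1,c/\epsilon}$ near $z_0$. Both assertions follow, with $\bar p=1$ and $\bar p=p(x_0)$ respectively. In this section, $c$ and $C$ depend only on $d$.

The idea is to prove that the logarithm of the stretching has mean oscillation $\mathcal O(\epsilon)$.

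**Step 1: heat kernel estimates.** Use (S.9), with $P$ divided by $\bar p$, and put $\ell=\log P$. The part of $p$ away from $x_0$ has an exponentially small effect as $s\to0$. So for small $R$, on $B(x_0,4R)\times(0,R^2]$,
$$
|P-1|\le2\epsilon,\qquad |\nabla^jP|+|\nabla^j\ell|\le C\epsilon s^{-j/2}\quad(j=1,2,3). \tag{S.10}
$$
Moreover, for every ball $B\subset B(x_0,R)$ of radius $b$,
$$
\int_0^{b^2}\!\!\int_{3B}\big(|\nabla\ell|^2+s^2|\nabla^3\ell|^2\big)\,dx\,ds\le C\epsilon^2b^d. \tag{S.11}
$$
Indeed, by (S.10) it suffices to bound the integrals of $s^{j-1}|\nabla^jP|^2$ for $j\le3$. For the initial datum $(p/\bar p-1)\mathbf 1_{4B}$, this follows from Plancherel's theorem. The rest of the datum contributes at most $C\epsilon s^{-j/2}e^{-b^2/(8s)}$ to $|\nabla^jP|$ on $3B$.

By (S.10), a trajectory in this region moves by at most $C\epsilon\sqrt s\le\sqrt s/4$ between times 0 and $s$.

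**Step 2: the gradient of a tangent field.** Let $\Phi_s$ be the flow from time $R^2$ down to time $s$. For a fixed unit vector $e_0$, define $V(\Phi_s(x),s)=\nabla\Phi_s(x)e_0$. Put
$$
g=\log|V|,\qquad e=V/|V|,\qquad w=|\nabla V|/|V|.
$$
Then $|\nabla g|\le w$ and $|\nabla e|\le w$, and $g=w=0$ at time $R^2$.

Let $\mathsf D=-\partial_s+\nabla\ell\cdot\nabla$ be the derivative along trajectories, and let $H=\nabla^2\ell$. From $\mathsf DV=HV$ we obtain
$$
\mathsf Dg=e\cdot He,\qquad \mathsf Dw\le3\|H\|w+|\nabla^3\ell|\le\frac{w}{4s}+|\nabla^3\ell| .
$$
Grönwall's inequality gives $w\le C\epsilon s^{-1/2}$ on $B(x_0,3R)$. We also get
$$
\mathsf D(sw^2)\le-\tfrac14w^2+4s^2|\nabla^3\ell|^2 .
$$
Integrate this inequality along the trajectories that lie in $\frac52B$ at time $b^2$, with respect to the transported measure $P\,dx$. At all smaller times these trajectories cover $2B$ and stay in $3B$. By (S.11),
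$$
\int_0^{b^2}\!\!\int_{2B}w^2\,dx\,ds\le C\epsilon^2b^d. \tag{S.12}
$$

**Step 3: mean oscillation.** Fix $s_*\in(0,R^2)$. We claim that for each ball $B$ as above there is a constant $g_B$ with
$$
\int_B|g(x,s_*)-g_B|\,dx\le C\epsilon b^d. \tag{S.13}
$$
If $b^2\le s_*$, this follows from the pointwise bound on $w$.

Otherwise, let $g_B$ be the value of $g$ at the center of $B$ at time $b^2$, and set $\Theta=\{\epsilon^2+(g-g_B)^2\}^{1/2}$. As a function of $g$, it satisfies $|\Theta'|\le1$ and $|\Theta''|\le1/\epsilon$. Following trajectories back to time $b^2$ shows that
$$
\Theta\le C\epsilon\{1+\log(b^2/s)\}\qquad\text{on }2B\times(0,b^2].
$$
Let $\zeta$ be a cutoff equal to 1 on $B$ and supported in $2B$, with $|\nabla\zeta|\le C/b$. Then
$$
-\frac d{ds}\int P\,\Theta\,\zeta=\int P\,\zeta\,\Theta'\,e\cdot He+\int P\,\Theta\,\nabla\ell\cdot\nabla\zeta .
$$
Integrate the first term by parts once, removing a derivative from $H$. The right side is then at most
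$$
C\int_{2B}|\nabla\ell|\Big(|\nabla\ell|+\frac w\epsilon+\frac{1+\Theta}{b}\Big)dx .
$$
By (S.10)–(S.12) and the Cauchy–Schwarz inequality, its integral over $0<s<b^2$ is at most $C\epsilon b^d$. Since $\Theta\le C\epsilon$ at time $b^2$, we obtain (S.13). For $B=B(x_0,R)$, we have $g_B=0$.

**Step 4: conclusion.** The inequality of John and Nirenberg (1961) states the following. If a function has mean oscillation at most $M$ on all subcubes of a cube, then the exponential of $c/M$ times its absolute deviation from its mean has average at most $C$ on that cube.

Apply it on a cube $E$ centered at $x_0$ with side $cR$. By (S.13), the integrals $\int_E|V(x,s_*)|^q\,dx$ are bounded uniformly in $s_*$ for $q=c/\epsilon>1$. On the relevant trajectories, $\det\nabla\Phi_{s_*}$ is a ratio of two values of $P$, so it is bounded above and below.

For all small $\sigma$, the map $x_\sigma$ sends a fixed neighborhood of $z_0$ into $E$. It is the composition of $\Phi_s$ with a fixed diffeomorphism. Hence the maps $x_\sigma$ are bounded in $W^{1,q}$ near $z_0$, and their limit $F_1$ belongs to $W^{1,q}$ there. $\square$

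## F Proof of Theorem 4(ii)

Call a function $p$ on the cube *admissible* if it is smooth in $(0,1)^d$ and takes values in a compact subset of $(p_-,p_+)$. We do not require $\int p=1$, since the flow is unchanged by normalization. By Theorem 3(ii), $F_1$ is then a diffeomorphism onto $(0,1)^d$. Write
$$
G=F_1^{-1},\qquad V=(\partial_{z_1}F_1)\circ G=(\nabla G)^{-1}e_1 .
$$

### F.1 The Effect of One Oscillation

**Lemma 4.** *Let $p$ be admissible, $n$ a unit vector, and $\theta\in C_c^\infty((0,1)^d)$ with $0\le\theta\le1$. Let $f>-1$ be a smooth 1-periodic function with mean zero. Define*
$$
p_N(x)=p(x)\{1+\theta(x)f(Nn\cdot x)\},
$$
*with associated maps $G_N$ and $V_N$. As $N\to\infty$, uniformly on compact subsets of $(0,1)^d$,*
$$
G_N=G+o(1),\qquad V_N=\Big\{I_d+\Big(\frac p{p_N}-1\Big)nn^{\rm T}\Big\}V+o(1).
$$

*Proof.* Let $P$ and $P_N=P+E_N$ be the heat evolutions of $p$ and $p_N$. Expand $f$ in a Fourier series and $p\theta$ in a Fourier integral. Then $E_N$ is a superposition of waves with frequencies $\omega+2\pi jNn$, $j\neq0$, whose coefficients decay rapidly in $j$ and $\omega$. For $|\omega|\le N$ these frequencies have length at least $N$, and their components orthogonal to $n$ are those of $\omega$. Hence, for derivatives $\partial_\perp$ orthogonal to $n$,
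$$
|\partial_n^{\,i}\partial_\perp^{\,l}E_N|\le C\big(N^ie^{-N^2s}+N^{-1}\big)\qquad(i+l\le2).
$$

Let $\Psi_s$ and $\Psi_s^N$ be the flows of (S.9) from time 0 up to time $s\le1$, started in a compact subset of $(0,1)^d$. In a tube around the trajectories of $\Psi$, the function $P$ is smooth and positive up to $s=0$, and $P_N\ge cP$. In this tube,
$$
\nabla\log P_N=\nabla\log P+\mathcal O(\epsilon_N),\qquad
\nabla^2\log P_N=\nabla^2\log P+h_N\,nn^{\rm T}+\mathcal O(\epsilon_N).
$$
Here $\epsilon_N(s)=Ne^{-N^2s}+N^{-1}$, and the scalar $h_N$ satisfies $|h_N|\le C(N^2e^{-N^2s}+N^{-1})$. Since $\int_0^1\epsilon_N\,ds=\mathcal O(1/N)$, Grönwall's inequality gives $\Psi^N_s=\Psi_s+\mathcal O(1/N)$.

The Jacobian $M=\nabla\Psi_s^N$ solves $dM/ds=-(\nabla^2\log P_N)M$. On $[0,1/N]$, the term $h_Nnn^{\rm T}$ is bounded in $L^1(ds)$, and the other terms have $L^1(ds)$ norm $\mathcal O(1/N)$. Therefore
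$$
M(1/N)=I_d+(\vartheta-1)nn^{\rm T}+o(1)
$$
for a scalar $\vartheta$ bounded above and below. Conservation of mass identifies it:
$$
\vartheta+o(1)=\det M(1/N)=\frac{p_N(x)}{P_N(\Psi^N_{1/N}(x),1/N)}=\frac{p_N(x)}{p(x)}+o(1).
$$

On $[1/N,1]$, the coefficients of the Jacobian equation converge uniformly to those for $p$. The map from time $s=1$ to the seed converges locally in $C^1$, because $p_N\to p$ weakly and $1/\sigma$ ranges over a bounded interval. Thus $G_N\to G$ and
$$
\nabla G_N=\nabla G\,\Big\{I_d+\Big(\frac{p_N}p-1\Big)nn^{\rm T}\Big\}+o(1).
$$
Inverting this matrix proves the lemma. $\square$

### F.2 Iteration

Let $p$ be an admissible probability density, and let $O$ be an open cube with closure in $(0,1)^d$. Since $p_+/p_->e^{2\pi}$, we can choose an interval $(l,l+L)$ with $L>2\pi$ and closure in $(\log p_-,\log p_+)$ that contains a value of $\log p$ on $O$. Define
$$
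\Omega(h)=\sin\frac{\pi(h-l)}{L}\ \mathbf 1\{l<h<l+L\},\qquad
\mathcal E(p)=\int_Op\,|V|\,\Omega(\log p)\,dx>0 .
$$
For $\beta>0$, put
$$
\kappa=\frac{\{(1+e^{2\beta})/2\}^{1/2}}{1+e^\beta}.
$$
Then $(2\kappa)^2=1+\tanh^2(\beta/2)$, so
$$
2\kappa\cos\frac{\pi\beta}{L}=1+\Big(\frac18-\frac{\pi^2}{2L^2}\Big)\beta^2+\mathcal O(\beta^4).
$$
Fix a small $\beta$ such that this quantity exceeds some $\Gamma>1$, and such that $[l-\beta,l+L+\beta]\subset(\log p_-,\log p_+)$.

**Claim.** *For every admissible $p$ with $\mathcal E(p)>0$, there is an admissible $p'$ with $\mathcal E(p')\ge\Gamma\mathcal E(p)$. It differs from $p$ only at points of $O$, and at those points $\log p'\in[l-\beta,l+L+\beta]$. The quantities $|\int p'-\int p|$ and $\sup_O|G'-G|$ can be made arbitrarily small.*

We first compute the effect of an ideal oscillation. Let $n$ make the angle $\pi/4$ with $V$, which is possible since $d\ge2$. Let $1+f$ equal $e^\beta$ on a fraction $1/(1+e^\beta)$ of its period and $e^{-\beta}$ on the rest. Then $f$ has mean zero.

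By the formula in Lemma 4, multiplying $p$ by $e^{\pm\beta}$ multiplies $p|V|$ by $\{(1+e^{\pm2\beta})/2\}^{1/2}$. For both signs, this factor times the corresponding fraction of the period equals $\kappa$. Where $\Omega(\log p)>0$, the period average of the new integrand is therefore
$$
\kappa\,p|V|\,\{\Omega(\log p+\beta)+\Omega(\log p-\beta)\}\ \ge\ 2\kappa\cos\frac{\pi\beta}{L}\ p|V|\,\Omega(\log p). \tag{S.14}
$$
We used the addition formula and the fact that the sine is negative just outside $(l,l+L)$.

To realize this gain, make the following choices.

1. Choose finitely many disjoint closed cubes in $O\cap\{\Omega(\log p)>0\}$ that carry almost all of $\mathcal E(p)$, and on each of which $V$ is almost constant.
2. On each cube, choose $n$ at angle $\pi/4$ to the value of $V$ at the center. Choose a cutoff $\theta$ supported in the cube and equal to 1 on almost all of it.
3. Replace $f$ by a slight mollification. This preserves its mean and its bounds.

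Apply Lemma 4 to the cubes one after another, each time with $N$ large. Each application changes $V$ by $o(1)$ on the other cubes. By periodic averaging, the contribution of each cube approaches the integral of the left side of (S.14), up to errors that the three choices make arbitrarily small. The changes in $G$ and in the total mass are $o(1)$. Since $2\kappa\cos(\pi\beta/L)>\Gamma$, the claim follows.

### F.3 Conclusion

For an open ball $D$ and an integer $M$, let $\mathcal C_{D,M}$ be the set of $p\in\mathcal P(p_-,p_+)$ for which $F_1$ has total variation at most $M$ on $D$.

*This set is closed.* For fixed $\sigma$, the map $p\mapsto x_\sigma$ is continuous from $L^1$ to $L^2(\gamma)$. By Lemma 1(a) and (e), $\|\dot x\|^2_{L^2(\gamma)}\le\mathbb E|\sigma W|^2=d\sigma^2$. Hence $\|x_\sigma-F_1\|_{L^2(\gamma)}\le\sqrt d\,\sigma$ for every $p$. So $p\mapsto F_1$ is continuous, and total variation is lower semicontinuous.

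*This set has empty interior.* Admissible probability densities are dense in $\mathcal P(p_-,p_+)$: mix with the uniform density, mollify and normalize. Given such a density $p$, choose a cube $O$ of arbitrarily small volume with $G(\overline O)\subset D$.

Apply the claim $j$ times, keeping the image of $O$ under the inverse map inside $D$ and the total mass close to 1. The values remain in a fixed compact subset of $(p_-,p_+)$. After normalization we obtain a density $\tilde p\in\mathcal P(p_-,p_+)$ with $\|\tilde p-p\|_1\le2p_+|O|$. Its map $\tilde F_1$ satisfies
$$
\int_D|\partial_{z_1}\tilde F_1|\,d\gamma\ \ge\ \int_O\tilde p\,|\tilde V|\,dx\ \ge\ \tfrac12\,\Gamma^j\,\mathcal E(p).
$$
For large $j$, we have $\tilde p\notin\mathcal C_{D,M}$.

Baire's theorem, applied over all $M$ and all balls with rational center and radius, completes the proof. $\square$
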